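# Common fixed point sets of countable families of uniformly Lipschitz total quasi-ϕ-asymptotically nonexpansive mappings in $L_p$ spaces, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block hybrid projection methods compute common fixed points of countably many mappings, each uniformly Lipschitz and total quasi-ϕ-asymptotically nonexpansive. We ask which sets can be the common fixed point set of such a family of self-mappings of the space. In a Hilbert space every nonempty closed convex set can. We prove that in $L_p[0,1]$ with $p>2$, a bounded closed convex set with nonempty interior occurs if and only if it is stable under multiplication by measurable functions with values in $[0,1]$. Such a set must therefore contain a neighbourhood of the origin. For $1<p<2$, in contrast, every bounded closed convex set containing the origin occurs. For each $p\neq2$, some set occurs for a countable family but for no finite family. We apply the results to convex feasibility problems and to resolvents of maximal monotone operators.

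**MSC:** 47H09; 47H10; 46E30; 46B20

**Keywords:** total quasi-ϕ-asymptotically nonexpansive mapping; common fixed point set; Lipschitz retraction; generalized projection; solid set

## 1 Introduction

In what follows, $E$ is a real, uniformly smooth and strictly convex Banach space with the Kadec-Klee property, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. We write $B(a,r)$ for a closed ball, and we call a closed convex set with nonempty interior a *convex body*. The Lyapunov functional is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The generalized projection $\Pi_Cx$ of Alber [1] is the minimizer of $\phi(\cdot,x)$ over $C$.

**Definition 1.1** Let $T:C\to C$ be a mapping.

(1) $T$ is *uniformly Lipschitz* if there is $L$ such that $\|T^nx-T^ny\|\le L\|x-y\|$ for all $x,y\in C$ and $n\ge1$.

(2) $T$ is *total quasi-ϕ-asymptotically nonexpansive* if $\operatorname{Fix}(T)\ne\emptyset$ and
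$$\phi(z,T^nx)\le\phi(z,x)+\nu_n\zeta(\phi(z,x))+\mu_n\qquad(z\in\operatorname{Fix}(T),\ x\in C,\ n\ge1),\tag{1.1}$$
where $\nu_n,\mu_n$ are nonnegative null sequences and $\zeta:\mathbb R^+\to\mathbb R^+$ is continuous and strictly increasing with $\zeta(0)=0$. If $\nu_n=\mu_n=0$, then $T$ is *quasi-ϕ-nonexpansive*.

(3) $T$ is *admissible* if it satisfies both (1) and (2).

(4) $T$ is a *ϕ-retraction onto $F$* if it is quasi-ϕ-nonexpansive and $T(C)=\operatorname{Fix}(T)=F$.

Matsushita and Takahashi [2] introduced a hybrid projection method for relatively nonexpansive mappings. Chang *et al.* [3] gave a block version for a countable family of admissible mappings. Phuangphoo and Kumam [4, Theorem 3.1] stated the following result for two families. Only its hypotheses will concern us.

**Theorem PK** *Let $\{T_i\}$ and $\{S_i\}$ be countable families of admissible self-mappings of $C$, with the data in* (1.1) *common to each family and with $\mu_1=0$. Suppose that their common fixed point set $\Omega$ is nonempty and bounded. Starting from $x_0\in C=C_0$, put*
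$$\begin{cases}
y_n=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i\ge1}\beta_{n,i}JT_i^nx_n\big),\\
z_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i\ge1}\alpha_{n,i}JS_i^ny_n\big),\\
C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n)+\xi_n,\ \phi(v,z_n)\le\phi(v,x_n)+\theta_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}$$
*For suitable weights and tolerances $\xi_n,\theta_n\to0$, the sequence $\{x_n\}$ converges strongly to $\Pi_\Omega x_0$.*

These hypotheses combine a condition on the norm with a condition on $\phi$. It is natural to ask how far the two are compatible. *Which sets $\Omega$ can occur? Do countable families describe more sets than finite ones?*

**Definition 1.2** A set $\Omega\subset E$ is *realizable* if it is the common fixed point set of countably many admissible mappings $E\to E$. It is *finitely realizable* if finitely many suffice. A set $\Omega\subset L_p[0,1]$ is *solid* if $mx\in\Omega$ for every $x\in\Omega$ and every measurable $m:[0,1]\to[0,1]$.

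**Remark 1.3** We require (1.1) of each mapping at its own fixed points. This is how the hypothesis is used in Step 1 of the proof of Theorem PK, and how it is stated in [4, Theorem 4.1]. The wording of [4, Definition 2.2] asks for (1.1) only at common fixed points. Our constructions satisfy both readings, but our necessary conditions are not claimed under the weaker one.

The only restriction on $\Omega$ that we know of in the literature is that it is closed and convex [3]. In a Hilbert space there is no other, as metric projections show. There is none either if the Lipschitz condition is dropped, since $\Pi_\Omega$ is a ϕ-retraction onto $\Omega$.

Uniform and Hölder continuity of generalized projections are studied in [1, 5], and the possible failure of Lipschitz continuity for metric projections goes back to Holmes and Kripke [6]. Those results concern particular operators, whereas our question concerns all admissible mappings. The classical model for such a structure theorem is Bruck's work on fixed point sets of nonexpansive mappings [7].

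In this paper we prove the following statements for $E=L_p[0,1]$.

(a) If $p>2$, a bounded convex body is realizable if and only if it is solid (Theorems 3.1 and 3.2).

(b) If $1<p<2$, every bounded closed convex set containing $0$ is realizable (Theorem 3.3).

(c) If $p\ne2$, some realizable bounded convex body is not finitely realizable (Theorem 4.1).

By (a), when $p>2$ and $C=E$, every problem covered by Theorem PK whose solution set has an interior point is already solved by the zero function. We do not decide which convex bodies not containing $0$ are realizable when $p<2$.

## 2 Preliminaries

We use two standard properties of $E$: the mappings $J$ and $J^{-1}$ are norm-to-norm continuous, and $\phi(x,w_n)\to0$ implies $w_n\to x$ (see [3, 8]). The identity
$$\phi(z,w)-\phi(z,x)=\phi(x,w)+2\langle z-x,Jx-Jw\rangle$$
gives
$$\phi(z,w)\le\phi(z,x)\ \Longrightarrow\ \langle z-x,Jx-Jw\rangle\le0 .\tag{2.1}$$
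After exchanging $x$ and $w$, it also gives
$$\phi(z,w)\le\phi(z,x)\iff 2\langle z-w,Jx-Jw\rangle\le\phi(w,x).\tag{2.2}$$

For a convex body $F$ and $y\in\partial F$, let
$$N_F(y)=\{f\in E^*:\langle z-y,f\rangle\le0\text{ for all }z\in F\}$$
be the cone of *normals* at $y$. It contains nonzero elements, and for these the inequality is strict when $z\in\operatorname{int}F$.

In $L_p=L_p[0,1]$ we put $q=p/(p-1)$ and $t^{\langle\alpha\rangle}=|t|^\alpha\operatorname{sgn}t$. We write $|S|$ for Lebesgue measure and $Z(x)=\{s:x(s)=0\}$. Then $Jx=\|x\|^{2-p}x^{\langle p-1\rangle}$, and $J^{-1}$ is the duality mapping of $L_q$.

**Lemma 2.1** (1) [8] *If $p>2$, then $J$ is continuously Fréchet differentiable at every $x\ne0$, with derivative*
$$H_xu=(p-1)\|x\|^{2-p}|x|^{p-2}u-(p-2)\|x\|^{-2}\langle u,Jx\rangle Jx .\tag{2.3}$$
(2) [9] *If $1<p<2$, then $\phi(x,y)\ge(p-1)\|x-y\|^2$. In particular, $J^{-1}$ is Lipschitz.*

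We record some consequences of (2.3). The function $H_xu$ vanishes on $Z(x)$. Since $\langle x,H_xu\rangle=\langle u,Jx\rangle$, we have $H_xu=0$ if and only if $u$ vanishes off $Z(x)$. The Cauchy-Schwarz inequality gives
$$\langle u,H_xu\rangle\ge\langle u,Jx\rangle^2/\|x\|^2 .\tag{2.4}$$
Finally, if $g=|x|^{p-2}V$ with $V\in L_p$, substitution gives
$$H_x\big(\|x\|^{p-2}V+(p-2)\|x\|^{-2}\langle x,g\rangle x\big)=(p-1)g .\tag{2.5}$$
When $p<2$, these statements apply to $J^{-1}$, with $q$ in place of $p$.

The next lemma adapts Moreau's argument [10] for iterations whose fixed point set has an interior point.

**Lemma 2.2** *Let $T:C\to C$ be admissible with constant $L$. Then $F=\operatorname{Fix}(T)$ is closed and convex. If $F$ has nonempty interior, then $T^n$ converges pointwise to an $L$-Lipschitz ϕ-retraction of $C$ onto $F$. Conversely, every Lipschitz ϕ-retraction is admissible.*

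*Proof* The set $F$ is closed because $T$ is continuous. Let $x=\lambda z_1+(1-\lambda)z_2$ with $z_1,z_2\in F$ and $0\le\lambda\le1$. For every $w$,
$$\phi(x,w)=\lambda\big(\phi(z_1,w)-\phi(z_1,x)\big)+(1-\lambda)\big(\phi(z_2,w)-\phi(z_2,x)\big).$$
By (1.1), $\phi(x,T^nx)\to0$. Hence $T^nx\to x$, and so $Tx=x$.

Now let $B(a,r)\subset F$, $x\in C$ and $x_n=T^nx$. The orbit is bounded by (1.1). Hence there are $\varepsilon_n\to0$ such that
$$\phi(z,x_{m+n})\le\phi(z,x_m)+\varepsilon_n\qquad(z\in B(a,r),\ m\ge0).$$
Put $d_m=\phi(a,x_m)$. Then $\limsup_nd_n\le d_m$ for every $m$, so $d_m$ converges to some $d$. Writing $z=a+h$ and taking the supremum over $\|h\|\le r$, we obtain
$$2r\|Jx_{m+n}-Jx_m\|\le d_m-d_{m+n}+\varepsilon_n .$$
Thus $\limsup_n\|Jx_n-Jx_m\|\le(d_m-d)/(2r)$, and $\{Jx_n\}$ is Cauchy. Therefore $x_n$ converges to a point $Rx$, which belongs to $F$ by continuity of $T$. The Lipschitz inequality and (1.1) pass to the limit.

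The converse holds because a retraction equals all of its iterates. □

The idea of differentiating a Lipschitz retraction is due to Lindenstrauss [11]. Here it takes the following form.

**Lemma 2.3** *Let $R$ be an $L$-Lipschitz ϕ-retraction of $C$ onto a convex body $F$. Let $y\in\partial F\cap\operatorname{int}C$, and suppose that $J$ has a Fréchet derivative $H$ at $y$. Then for every unit normal $f$ at $y$ there is $u\in E$ such that*
$$\|u\|\le1+L,\qquad\langle u,f\rangle\ge1,\qquad Hu\in N_F(y).$$

*Proof* For small $\delta>0$ put $x_\delta=y+\delta J^{-1}f$ and $u_\delta=(x_\delta-Rx_\delta)/\delta$. Since $Ry=y$, we have $\|u_\delta\|\le1+L$. Since $Rx_\delta\in F$, we have $\langle u_\delta,f\rangle\ge1$. Moreover,
$$Jx_\delta-JRx_\delta=\delta Hu_\delta+o(\delta).$$
By (2.1), $\langle z-x_\delta,Hu_\delta+o(1)\rangle\le0$ for every $z\in F$. Any weak cluster point of $u_\delta$ as $\delta\to0$ has the required properties. □

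Let $F$ be a convex body in $L_p$. We call $y\in\partial F$ *regular* if the following hold: $y\ne0$ a.e.; there is only one unit normal $f$ at $y$; and unit normals at boundary points $y_n\to y$ always converge in norm to $f$.

**Lemma 2.4** *The regular points are dense in $\partial F$.*

*Proof* Fix $a\in\operatorname{int}F$, and let $\rho$ be the Minkowski functional of $F-a$. The unit normals at $y$ are the normalized subgradients of $\rho$ at $y-a$.

A continuous convex function on a reflexive space is Fréchet differentiable on a dense $G_\delta$ set, and at each point of this set the subgradients at nearby points converge in norm to the derivative [12, Chapter 2]. For $\rho$, the set of points of differentiability is invariant under dilations. Hence the two conditions on normals hold on a dense $G_\delta$ subset of $\partial F$.

For every $\theta>0$,
$$|Z(y')|\le|\{|y|\le\theta\}|+\theta^{-p}\|y-y'\|^p .\tag{2.6}$$
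So the sets $\{y:|Z(y)|<1/k\}$ are open, and the functions that are nonzero a.e. form a $G_\delta$ set.

This set meets $\partial F$ densely. Indeed, arbitrarily near any $y\in\partial F$ there are step functions $b\in\operatorname{int}F$ and $b'\notin F$. These two properties survive the addition of a small nonzero multiple of the function $s\mapsto s$ to both. The resulting segment meets $\partial F$, and each function on it has only finitely many zeros.

Baire's theorem in $\partial F$ completes the proof. □

Our existence results rest on the following construction.

**Lemma 2.5** *Let $\Psi:E\to\mathbb R$ be convex and Lipschitz with $\Psi(0)=0$. Let $c,M>0$ and $D=\{x\in B(0,M):\Psi(x)\ge c\}$. Suppose that there are $\lambda_0,\kappa>0$ and a Lipschitz mapping*
$$\Phi:[0,\lambda_0]\times D\to E,\qquad x_\lambda:=\Phi(\lambda,x),\qquad x_0=x,$$
*with the following properties:*

(A) $\Psi(x_{\lambda'})-\Psi(x_\lambda)\le-\kappa(\lambda'-\lambda)$ *whenever* $0\le\lambda\le\lambda'\le\lambda_0$;

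(B) $\phi(z,x_\lambda)\le\phi(z,x)$ *whenever* $\Psi(z)\le\Psi(x_\lambda)$.

*Then there is a Lipschitz ϕ-retraction of $E$ onto $\{x\in B(0,M):\Psi(x)\le c\}$.*

*Proof* Put $\tau=\kappa\lambda_0$ and $K_t=\{x\in B(0,M):\Psi(x)\le t\}$. For $t\ge c$ we define $R_t$ on $K_{t+\tau}$. On $K_t$ it is the identity. If $\Psi(x)\ge t$, then (A) gives a unique $\lambda(x)$ with $\Psi(x_{\lambda(x)})=t$, and we set $R_tx=x_{\lambda(x)}$.

Taking $z=0$ in (B) gives $\|R_tx\|\le\|x\|$. Hence $R_t$ is a ϕ-retraction of $K_{t+\tau}$ onto $K_t$.

If $\Psi(x),\Psi(x')\ge t$, then
$$\begin{aligned}
\kappa|\lambda(x)-\lambda(x')|&\le|\Psi(\Phi(\lambda(x),x'))-\Psi(\Phi(\lambda(x'),x'))|\\
&=|\Psi(\Phi(\lambda(x),x'))-\Psi(\Phi(\lambda(x),x))|\\
&\le\operatorname{Lip}(\Psi)\operatorname{Lip}(\Phi)\|x-x'\|.
\end{aligned}$$
Thus $R_t$ is Lipschitz on each of the two pieces. A segment joining the two pieces crosses $\{\Psi=t\}$, so $R_t$ is Lipschitz on $K_{t+\tau}$.

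The radial retraction $P$ onto $B(0,M)$ is 2-Lipschitz, and it is a ϕ-retraction by (2.2). Choose $N$ with $K_{c+N\tau}=B(0,M)$. Then $R_cR_{c+\tau}\cdots R_{c+(N-1)\tau}P$ is the required mapping. □

## 3 Main results

In this section $E=L_p[0,1]$. We begin with the necessary condition, which holds for families of any cardinality and for unbounded sets.

**Theorem 3.1** *Let $p>2$, and let $\{T_i\}$ be a family of admissible self-mappings of $C$. Suppose that $\Omega=\bigcap_i\operatorname{Fix}(T_i)$ has nonempty interior and is contained in $\operatorname{int}C$. Then $\Omega$ is solid.*

*Proof* We divide the proof into four steps. In the first three, $F$ is one of the sets $\operatorname{Fix}(T_i)$. By Lemma 2.2, it is a convex body and the range of an $L$-Lipschitz ϕ-retraction of $C$.

*Step 1.* Let $y\in\partial F\cap\operatorname{int}C$ and $y\ne0$. We show that one of the following holds:

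(i) some nonzero normal at $y$ vanishes on $Z(y)$;

(ii) every unit normal $f$ at $y$ satisfies $\|f1_{Z(y)}\|_q\ge1/(1+L)$.

Suppose that (i) fails. Let $f$ be a unit normal, and take $u$ from Lemma 2.3. The normal $H_yu$ vanishes on $Z(y)$, so it is zero. Hence $u$ is supported in $Z(y)$, and
$$1\le\langle u,f\rangle\le(1+L)\|f1_{Z(y)}\|_q .$$

*Step 2.* Let $y\in\partial F\cap\operatorname{int}C$ be regular, with unit normal $f$. We show that $y1_{S^c}\in F$ whenever $|S|$ is small enough.

Otherwise there are sets $S_n$ with $|S_n|\to0$ and $y1_{S_n^c}\notin F$. Fix $a\in\operatorname{int}F$. For large $n$ we have $a1_{S_n^c}\in\operatorname{int}F$. Hence there is $t_n\in(0,1)$ such that
$$w_n:=b_n1_{S_n^c}\in\partial F,\qquad\text{where }b_n:=a+t_n(y-a)\in\operatorname{int}F .$$
We have $\|w_n-b_n\|\to0$, and $\{w_n\}$ cannot cluster at an interior point of $F$. Therefore $t_n\to1$ and $w_n\to y$.

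By (2.6), $|Z(w_n)|\to0$. By regularity, any unit normals $f_n$ at $w_n$ converge to $f$. Consequently
$$\|f_n1_{Z(w_n)}\|_q\le\|f_n-f\|_q+\|f1_{Z(w_n)}\|_q\to0 .$$
So for large $n$, alternative (ii) fails at $w_n$, and there is a nonzero normal $g$ at $w_n$ that vanishes on $Z(w_n)\supset S_n$. Since $b_n-w_n$ is supported in $S_n$, we get $\langle b_n-w_n,g\rangle=0$. This contradicts $b_n\in\operatorname{int}F$.

*Step 3.* For $y$ and $f$ as in Step 2, we show that $yf\ge0$ a.e.

Otherwise, choose a set $S\subset\{yf<0\}$ of small positive measure. Step 2 gives $y1_{S^c}\in F$, whereas $\langle y1_{S^c}-y,f\rangle=-\int_Syf>0$. This is impossible for a normal.

*Step 4.* We show that $\Omega$ is solid.

Since $\Omega$ is the closure of its interior, it suffices to prove that $mx\in\Omega$ when $x\in\operatorname{int}\Omega$ and $\eta\le m\le1$ for some constant $\eta>0$.

Suppose that $mx\notin\Omega$. Because $\Omega\subset\operatorname{int}C$, the segment $[x,mx]$ contains a point $x'\notin\Omega$ with $[x,x']\subset\operatorname{int}C$. Choose $F=\operatorname{Fix}(T_i)$ with $x'\notin F$. The segment $[x,x']$ meets $\partial F$ at a point $y=m'x$, where $\eta\le m'\le1$.

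By Lemma 2.4 there are regular points $y_n\to y$ in $\partial F\cap\operatorname{int}C$, with unit normals $f_n$. Since $y_n/m'\to x\in\operatorname{int}F$, for large $n$ we have
$$0>\langle y_n/m'-y_n,f_n\rangle=\int_0^1\Big(\frac1{m'}-1\Big)y_nf_n .$$
The integral is nonnegative by Step 3. This contradiction completes the proof. □

**Theorem 3.2** *Let $p>2$, and let $\Omega\subset E$ be a bounded convex body. The following are equivalent:*

(1) *$\Omega$ is realizable;*

(2) *$\Omega$ is solid;*

(3) *$\Omega$ is the common fixed point set of countably many Lipschitz ϕ-retractions of $E$.*

*Proof* Lemma 2.2 gives (3)⇒(1), and Theorem 3.1 gives (1)⇒(2). We prove (2)⇒(3) in three steps.

*Step 1. Reduction to one point.* Let $\Omega\subset B(0,M)$ and $\bar x\notin\Omega$. Since $L_\infty$ is dense in $L_q$, there are $f\in L_\infty$ and $c\in\mathbb R$ such that
$$\sup_{z\in\Omega}\langle z,f\rangle<c<\langle\bar x,f\rangle .\tag{3.1}$$
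Here $c>0$, because $0\in\Omega$.

It suffices to find $\Psi$ that satisfies the hypotheses of Lemma 2.5, with $\Psi\le c$ on $\Omega$ and $\Psi(\bar x)>c$. Indeed, the resulting retraction fixes $\Omega$ and moves every point of a neighbourhood of $\bar x$. By separability, countably many such neighbourhoods cover $E\setminus\Omega$.

*Step 2. Choice of $\Psi$.* Put $\sigma=\operatorname{sgn}f$. For $\varepsilon>0$ define
$$\gamma(s,t)=f(s)\min\Big\{\big((\sigma(s)t)^+/\varepsilon\big)^{p-1},\,1\Big\},\qquad\Psi(x)=\int_0^1\!\int_0^{x(s)}\gamma(s,t)\,dt\,ds .$$
The function $\gamma(s,\cdot)$ is nondecreasing, bounded and Lipschitz, uniformly in $s$. Hence $\Psi$ is convex and Lipschitz, and $\Psi(0)=0$. Its derivative $g(x)=\gamma(\cdot,x(\cdot))$ is Lipschitz from $L_p$ into $L_q$, since $q<p$. Also,
$$\int(fx)^+-\varepsilon\|f\|_1\le\Psi(x)\le\int(fx)^+ .$$
For $z\in\Omega$, solidity gives $\Psi(z)\le\langle z1_{\{fz>0\}},f\rangle<c$. We fix $\varepsilon$ so small that $\Psi(\bar x)>c$.

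*Step 3. Construction of $\Phi$.* The function $t\mapsto|t|^{2-p}\gamma(s,t)$ vanishes for $\sigma(s)t\le0$. It equals $f(s)\varepsilon^{1-p}|t|$ for $0\le\sigma(s)t\le\varepsilon$, and $f(s)|t|^{2-p}$ for $\sigma(s)t\ge\varepsilon$. It is therefore bounded and Lipschitz, uniformly in $s$. So $V(x)=|x|^{2-p}g(x)$ defines a Lipschitz mapping of $L_p$ into itself. Put
$$X(x)=-\frac1{p-1}\Big(\|x\|^{p-2}V(x)+(p-2)\|x\|^{-2}\langle x,g(x)\rangle x\Big).$$
By (2.5), $H_xX(x)=-g(x)$.

Let $r=c/(2\operatorname{Lip}\Psi)$, so that $2r\le\|x\|\le M$ on $D$. The field $X$ is bounded and Lipschitz on $\{r\le\|x\|\le2M\}$. Hence there is $\lambda_0>0$ such that, for every $x\in D$, the problem
$$\frac d{d\lambda}x_\lambda=X(x_\lambda),\qquad x_0=x,$$
has a solution on $[0,\lambda_0]$ with $\|x_\lambda-x\|\le r$. By Gronwall's inequality, $\Phi(\lambda,x)=x_\lambda$ is Lipschitz.

Along a solution, convexity gives $\langle x_\lambda,g(x_\lambda)\rangle\ge\Psi(x_\lambda)\ge c/2$. Since $\langle V(x),g(x)\rangle\ge0$, we obtain
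$$\frac d{d\lambda}\Psi(x_\lambda)\le-\frac{p-2}{p-1}\,\frac{\langle x_\lambda,g(x_\lambda)\rangle^2}{\|x_\lambda\|^2}\le-\frac{p-2}{p-1}\,\frac{c^2}{16M^2}.$$
This is (A). Moreover, $\frac d{d\lambda}Jx_\lambda=-g(x_\lambda)$, so
$$\frac d{d\lambda}\phi(z,x_\lambda)=2\langle z-x_\lambda,g(x_\lambda)\rangle\le2\big(\Psi(z)-\Psi(x_\lambda)\big).$$
If $\Psi(z)\le\Psi(x_\lambda)$, then by (A) this derivative is nonpositive at all earlier times. This proves (B). □

For $p<2$, solidity is no longer necessary. We approximate a half-space by a set with corners wherever a function vanishes, and the corners leave room for a Lipschitz retraction. The mapping used below is a subgradient step in the dual space, as in the Bregman subgradient projectors of [13], combined with soft thresholding.

**Theorem 3.3** *Let $1<p<2$. Every bounded closed convex set $\Omega\subset E$ containing $0$ is the common fixed point set of countably many Lipschitz ϕ-retractions of $E$. In particular, it is realizable.*

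*Proof* Step 1 of the preceding proof applies unchanged. With $f$ and $c$ as in (3.1), put
$$\Psi(x)=\langle x,f\rangle+\varepsilon\|x\|_1 ,$$
where $\varepsilon>0$ is so small that $\Psi\le c$ on $\Omega$. Then $\Psi(\bar x)>c$, and $\Psi$ has Lipschitz constant at most $A=\|f\|_\infty+\varepsilon$.

We construct $\Phi$ in three steps. The letter $K$ denotes constants that depend only on $p,f,\varepsilon,c,M$. Recall that $q>2$.

*Step 1. Definition and Lipschitz continuity.* For $x\in D$ put $w=Jx$ and $k_0=w$. For $\lambda>0$ define
$$g_\lambda=f+\operatorname{sgn}(w)\min\{|w|/\lambda,\varepsilon\},\qquad k_\lambda=w-\lambda g_\lambda .$$
Let $x_\lambda=J^{-1}k_\lambda$. Pointwise, $|k_\lambda-k_{\lambda'}|\le A|\lambda-\lambda'|$. By Lemma 2.1(2), $\|x_\lambda-x_{\lambda'}\|\le K|\lambda-\lambda'|$. We may therefore choose $\lambda_0\le1$ so that, for $\lambda\le\lambda_0$,
$$\Psi(x_\lambda)\ge c/2,\qquad c/(2A)\le\|x_\lambda\|=\|k_\lambda\|_q\le2M .\tag{3.2}$$

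To prove Lipschitz dependence on $x$, put
$$\tilde x=w^{\langle q-1\rangle}=\|x\|^{q-2}x,\qquad h=k_\lambda^{\langle q-1\rangle},\qquad\text{so that }x_\lambda=\|h\|^{p-2}h .$$
The mappings $x\mapsto\tilde x$ and $h\mapsto x_\lambda$ are Lipschitz on the annuli determined by (3.2).

For each $s$, the value $h(s)$ is a continuous function of $\tilde x(s)$. This function is constant where $|w(s)|\le\lambda\varepsilon$. Elsewhere its derivative is
$$\big(|k_\lambda(s)|/|w(s)|\big)^{q-2}\le(A/\varepsilon)^{q-2}.$$
Hence $\tilde x\mapsto h$ is Lipschitz in $L_p$, uniformly in $\lambda$. Thus $\Phi(\lambda,x)=x_\lambda$ is Lipschitz.

*Step 2. Verification of* (A). Put
$$\hat g=f+\varepsilon\operatorname{sgn}k_\lambda,\qquad\tilde g=f+\varepsilon\operatorname{sgn}(w)1_{\{|w|>\lambda\varepsilon\}},\qquad N=\{|w|\le\lambda A\}.$$
Then $\hat g$ is a subgradient of $\Psi$ at $x_\lambda$, and $\langle x_\lambda,\hat g\rangle=\Psi(x_\lambda)$.

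Off $N$, the functions $k_\lambda$ and $w$ have the same sign, so $g_\lambda=\tilde g=\hat g$ there. On $N$, these three functions differ by at most $2\varepsilon$, and
$$|k_\lambda|\le2\lambda A,\qquad|x_\lambda|\le K\lambda^{q-1}.\tag{3.3}$$

For all but countably many $\lambda$, the set $\{|w|=\lambda\varepsilon\}$ is null. For such $\lambda$, dominated convergence gives $\frac d{d\lambda}k_\lambda=-\tilde g$ in $L_q$.

Let $Q$ be the derivative of $J^{-1}$ at $k_\lambda$. Formula (2.3) for $L_q$, together with (3.2) and (3.3), gives $\|Q(\tilde g-\hat g)\|\le K\lambda^{q-2}$. By (2.4), for almost every $\lambda$,
$$\frac d{d\lambda}\Psi(x_\lambda)=-\langle Q\tilde g,\hat g\rangle\le-\frac{\Psi(x_\lambda)^2}{\|x_\lambda\|^2}+K\lambda^{q-2}\le-\frac{c^2}{16M^2}+K\lambda^{q-2}.$$
The function $\lambda\mapsto\Psi(x_\lambda)$ is Lipschitz. After decreasing $\lambda_0$, we obtain (A) with $\kappa=c^2/(32M^2)$.

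*Step 3. Verification of* (B). Since $|g_\lambda-f|\le\varepsilon$, we have $\langle z,g_\lambda\rangle\le\Psi(z)$ for every $z$. If $\Psi(z)\le\Psi(x_\lambda)$, then by (3.3),
$$2\langle z-x_\lambda,Jx-Jx_\lambda\rangle=2\lambda\langle z-x_\lambda,g_\lambda\rangle\le2\lambda\langle x_\lambda,\hat g-g_\lambda\rangle\le K\lambda^q .$$
On the other hand, (A) gives $A\|x-x_\lambda\|\ge\kappa\lambda$. By Lemma 2.1(2),
$$\phi(x_\lambda,x)\ge(p-1)(\kappa/A)^2\lambda^2 .$$
Since $q>2$, condition (2.2) holds once $\lambda_0$ is small enough. This proves (B), and Lemma 2.5 completes the proof. □

**Remark 3.4** (1) The interior point in Theorem 3.1 is needed, since every singleton is the fixed point set of a constant mapping. The condition $\Omega\subset\operatorname{int}C$ cannot be omitted either, as the identity of $C$ shows.

(2) The families constructed in Theorems 3.2 and 3.3 have $\nu_n=\mu_n=0$. Thus, for $p>2$, the error terms in (1.1) do not enlarge the class of realizable bounded convex bodies.

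## 4 Deduced theorems

We now turn to finite families, using the following observation. Suppose that a convex body $\Omega$ is the intersection of finitely many fixed point sets of admissible mappings, and let $y\in\partial\Omega$. Then $y$ lies on the boundary of one of these sets, say $F$, and
$$\{0\}\ne N_F(y)\subset N_\Omega(y).\tag{4.1}$$
By Lemma 2.2, $F$ is the range of a Lipschitz ϕ-retraction.

**Theorem 4.1** *Let $E=L_p[0,1]$ with $1<p<\infty$ and $p\ne2$.*

(1) *No ball $B(a,r)$ with $a\ne0$ and $r>0$ is finitely realizable. Such a ball is not realizable if $p>2$. It is realizable if $p<2$ and $\|a\|\le r$.*

(2) *If $p>2$, the convex body $\Omega=\{x:\|x\|_1\le1,\ \|x\|\le2\}$ is realizable but not finitely realizable.*

*Proof* (1) Choose $S$ with $|S|<1$ and $0<\|a1_S\|<r$. Let $b$ be supported on $S^c$ and have constant modulus there, with $ab\ge0$ and $\|b\|^p+\|a1_S\|^p=r^p$. Put $y=a1_{S^c}+b$. Then $\|y-a\|=r$ and $Z(y)=S$.

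Let $p>2$. For small $\eta>0$, the point $x=a+(1+\eta)b$ belongs to the ball, while $x1_{S^c}$ does not. So the ball is not solid, and Theorem 3.1 applies.

Let $p<2$. The realizability statement follows from Theorem 3.3. Suppose that the ball is finitely realizable. Take $F$ as in (4.1), with an $L$-Lipschitz ϕ-retraction $R$. After a dilation we may assume that $\|y\|=1$. The unit normal of $F$ at $y$ is $f=J(y-a)/r$, and both $f1_S$ and $f1_{S^c}$ are nonzero.

Put $t(x)=\|Jx-JRx\|_q$. We claim that, as $x\to y$,
$$Jx-JRx=t(x)\big(f+o(1)\big).\tag{4.2}$$
Indeed, if $t(x)>0$, apply (2.1) to all $z\in B(a,r)$. The unit functional $f_x=(Jx-JRx)/t(x)$ then satisfies $\langle x-a,f_x\rangle\ge r$. Hence $\langle(y-a)/r,f_x\rangle\to1$, and uniform convexity of $L_q$ gives $f_x\to f$.

Fix $\theta\in(0,1)$ and put $e=f^{\langle q-1\rangle}1_S\ne0$. For $\delta\downarrow0$ let
$$x=y+\delta f^{\langle q-1\rangle}1_{S^c},\qquad t=t(x),\qquad x'=x+(\theta t)^{q-1}e,\qquad t'=t(x').$$
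Since $\langle x-y,f\rangle>0$, we have $x\notin F$. So $t>0$, $t\to0$ and $\|x-x'\|=o(t)$.

Let $Q$ be the derivative of $J^{-1}$ at $Jy$. Then $Qf\ne0$, because $f1_{S^c}\ne0$. By (4.2) and continuous differentiability of $J^{-1}$,
$$x-Rx=tQf+o(t),\qquad x'-Rx'=t'Qf+o(t').$$
The left-hand sides differ by at most $(1+L)\|x-x'\|=o(t)$. Therefore $t'/t\to1$.

On $S$ we have $Jx=0$ and $Jx'=\|x'\|^{2-p}\theta tf$. Thus (4.2) gives, in $L_q$,
$$(JRx)1_S=-t\big(f1_S+o(1)\big),\qquad(JRx')1_S=-t\big((1-\theta)f1_S+o(1)\big).$$
Since $\|Rx\|\to1$ and $\|Rx'\|\to1$, it follows that, in $L_p$,
$$(Rx)1_S=-t^{q-1}\big(e+o(1)\big),\qquad(Rx')1_S=-t^{q-1}\big((1-\theta)^{q-1}e+o(1)\big).$$
Divide the Lipschitz inequality for $x,x'$ by $t^{q-1}\|e\|$ and pass to the limit. This yields
$$\theta\le1-(1-\theta)^{q-1}\le L\theta^{q-1},$$
which is false for small $\theta$ because $q>2$.

(2) The body $\Omega$ is bounded and solid, so it is realizable by Theorem 3.2. Suppose that finitely many admissible mappings suffice, and let $L$ bound their constants.

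Choose $S$ with $0<|S|<1/2$ and $|S|^{-1/q}>1+L$. For $0<\varepsilon<1$, let $y$ equal $\varepsilon$ on $S$ and be constant off $S$, with $\int y=1$. Then $y$ is bounded below by $\varepsilon$, and $\|y\|<2$.

If $h$ is bounded and $\int h=0$, then $y\pm\delta h\in\Omega$ for small $\delta$. Hence $N_\Omega(y)$ consists of the nonnegative constant functions. By (4.1) and Lemma 2.3, there is $u$ such that $\|u\|\le1+L$, $\int u\ge1$ and $H_yu$ is constant.

The operator $H_y$ is injective. So by (2.5), $u$ is a positive multiple of
$$\|y\|^{p-2}y^{2-p}+(p-2)\|y\|^{-2}y .$$
As $\varepsilon\to0$, it follows that $\|u\|/\int u\to\|1_S\|/|S|=|S|^{-1/q}>1+L$. This is a contradiction. □

The obstruction to finite families is not peculiar to $L_p[0,1]$.

**Theorem 4.2** *Let $E$ be as in Section 1, and suppose that $J$ has an injective Fréchet derivative $H$ at some point $y$. If every ball of radius one is finitely realizable, then $E$ is isomorphic to a Hilbert space.*

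*Proof* Let $f\in E^*$ with $\|f\|=1$. The normals of $B(y-J^{-1}f,1)$ at $y$ are the nonnegative multiples of $f$. By (4.1) and Lemma 2.3, there is $u\ne0$ such that $Hu$ is a multiple of $f$. This multiple is nonzero because $H$ is injective. Hence $H$ is onto, and so it is an isomorphism.

As the second derivative of the convex function $\frac12\|\cdot\|^2$, the operator $H$ is symmetric and positive semidefinite. The Cauchy-Schwarz inequality gives $\|Hu\|^2\le\|H\|\langle u,Hu\rangle$. Therefore $\langle u,Hu\rangle^{1/2}$ is an equivalent Hilbert norm. □

**Remark 4.3** Theorem 4.2 applies to $\ell_p$ with $p>2$, where $y$ may be any vector without zero coordinates. So some ball in $\ell_p$ is not finitely realizable.

## 5 Applications

Our first application concerns convex feasibility problems that have a strictly feasible point.

**Theorem 5.1** *Under the hypotheses of Theorem 3.1, $0\in\operatorname{int}\Omega$. In particular, if $p>2$, an admissible self-mapping of $L_p[0,1]$ that is the identity on some ball of positive radius is also the identity near the origin.*

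*Proof* Let $B(a,r)\subset\Omega$. Partition $[0,1]$ into sets $A_1,\dots,A_k$ with $\|a1_{A_j}\|\le r/2$. If $\|z\|\le r/(2k)$, then $a+(kz-a)1_{A_j}\in B(a,r)$ for each $j$. Multiplying by $1_{A_j}$ and using solidity, we get $kz1_{A_j}\in\Omega$. The average of these $k$ functions is $z$. □

Next let $A:E\to2^{E^*}$ be maximal monotone with $A^{-1}(0)\ne\emptyset$. For $r>0$, the resolvent $J_r=(J+rA)^{-1}J$ is quasi-ϕ-nonexpansive, and $\operatorname{Fix}(J_r)=A^{-1}(0)$ (see [4, Section 5]).

**Theorem 5.2** *Let $E=L_p[0,1]$ with $1<p<\infty$.*

(1) *If $p>2$ and $A^{-1}(0)$ has nonempty interior but is not solid, then no resolvent of $A$ is uniformly Lipschitz.*

(2) *If $p\ne2$, the generalized projection onto a ball of positive radius is Lipschitz if and only if the ball is centred at the origin.*

*Proof* A uniformly Lipschitz resolvent is admissible, so (1) follows from Theorem 3.1. A Lipschitz generalized projection is admissible by Lemma 2.2, so Theorem 4.1(1) gives the necessity in (2). For a ball centred at the origin, the generalized projection is the radial retraction. □

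**Remark 5.3** The convergence theorems for quasi-ϕ-nonexpansive mappings and for resolvents in [4, Theorems 3.3 and 5.1] carry no Lipschitz hypothesis. They are therefore not special cases of Theorem PK. For $p>2$ they cover solution sets, such as balls not centred at the origin, that no family of admissible self-mappings of $L_p[0,1]$ can describe.
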